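# Extra States in Block-Hankel Structured Total Least Squares: The Sharp Approximation Exponent for Single-Output Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely an efficient algorithm can approach the global minimum of the block-Hankel structured total least squares problem with one equation. The data are an arbitrary real record with $T$ samples and $q$ channels. For every $j\ge0$, a randomized algorithm returns a model of order $\ell+j$ whose squared misfit is at most $O(q(\ell+1)\,T^{1/(j+1)}\log T)$ times the global minimum at order $\ell$, plus a prescribed tolerance. Its arithmetic cost is nearly linear in $T$ and polynomial in the model size. For every fixed $j$, the exponent $1/(j+1)$ is optimal among polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized exponential time hypothesis, $\Theta(\log T/\log\log T)$ extra states are necessary and sufficient for a ratio polynomial in the model size and $\log T$. The lower bounds use models with many inputs. All results hold for both the errors-in-variables and the output-error criterion.

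**Key words.** structured total least squares, system identification, semidefinite relaxation, overparameterization, hardness of approximation

**AMS subject classifications.** 15B05, 68Q17, 90C22, 93B30

## 1. Introduction

The block-Hankel *structured total least squares* (STLS) problem

$$\min_{X,\Delta}\|\Delta\|^2\quad\text{subject to}\quad \mathcal H_\ell(w-\Delta)\begin{bmatrix}X\\-1\end{bmatrix}=0\tag{1.1}$$

asks for the smallest correction that turns a record $w(0),\dots,w(T-1)\in\mathbb R^q$ into a trajectory of a single-output linear system of order $\ell$. The matrix $\mathcal H_\ell(w)$ has rows $[w(t)^\top\ \cdots\ w(t+\ell)^\top]$ and $n:=q(\ell+1)$ columns.

Markovsky, Van Huffel, and Pintelon [15] showed that an iteration of a local method for (1.1), and for more general structures, costs $O(T)$ operations. They identified the absence of a global guarantee as the main obstacle to the use of STLS, and pointed to long records as a remedy under the statistical assumptions of [13].

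Several global approaches have appeared since. The semidefinite relaxation of Cifuentes [4] is exact near a regular noise-free instance. Multiparameter eigenvalue problems [5] and moment hierarchies [1] target the exact minimum, without a polynomial bound on the cost. Enlarged model classes help in learning linear systems, under assumptions on the poles or the inputs [8, 9]. Fast approximations are known for positive semidefinite Hankel matrices [11], and a related problem in the $H_\infty$ norm is NP-hard [19]. These results do not determine how close an efficient method can come to the minimum of (1.1) on arbitrary data.

In this paper, we determine the dependence on $T$. At the prescribed order, the best achievable ratio grows essentially like $T$. With one extra state it grows like $T^{1/2}$, with two like $T^{1/3}$, and so on. The table lists our guarantees relative to the global minimum at order $\ell$, for $0<\delta\le1$.

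| Order of the returned model | Ratio of squared misfits |
|---|---|
| $\ell+j$ | $O(n\,T^{1/(j+1)}\log T)$ |
| $\ell+\lceil\log T/\log\log T\rceil$ | $O(n\log^2T)$ |
| $\ell+\lfloor\delta\ell\rfloor+\lceil\log T\rceil$ | $O(q\delta^{-1}\log T)$ |
| $2\ell+2\lfloor\delta\ell\rfloor$ | $O(q^4\delta^{-1})$ |

Under standard complexity assumptions, and with the number of inputs unrestricted, the exponent in the first row and the growth rate of the excess in the second row are optimal.

The exponent comes from the requirement that the model be real. The data can force the denominator of a real model to change sign along the unit circle, which creates a resonance. One extra state can remove this effect near one scale of the warped frequency $\omega=\tan(\theta/2)$. A record of length $T$ resolves the scales between $1/T$ and $T$, and $j$ extra states divide this range into $j+1$ parts.

We use several known ideas. Quasi-convex relaxations of rational fitting appear in [18], and the frequency-domain treatment of transients is from [17]. Lemma 3.2 is a case of the isotropic position of Barthe and Forster [2, 6]. The difference between real and complex Gaussian rounding was established for quadratic programs in [14]. The product in Lemma 4.2 is of the type introduced by Newman [16].

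The norm $\|\cdot\|$ is the Euclidean norm of a vector, a record, or the coefficients of a polynomial. We write $\mathrm i=\sqrt{-1}$ and $z_k=e^{2\pi\mathrm ik/T}$ for $0\le k<T$. The discrete Fourier transform (DFT) of $w$ is $\hat w_k=T^{-1/2}\sum_tw(t)z_k^{-t}$. The variable $\omega$ is always related to $z$ by $\mathrm i\omega=(z-1)/(z+1)$.

## 2. The STLS problem and the main results

Among the $q$ channels, $p\ge1$ are *noisy*, including the last one, and the others are *exact*. Corrections $\Delta$ vanish on the exact channels. Thus $p=q$ is the errors-in-variables problem and $p=1$ is the output-error problem. A tilde denotes restriction to the noisy channels.

A *model of order* $L<T$ is a real $1\times q$ polynomial $R(z)=\sum_{i=0}^LR_iz^i$ with $\tilde R\ne0$. Let $x$ be its coefficient vector, $m:=T-L$, and $C:=\mathcal H_L(w)$. Its *misfit* is

$$f(R):=\min\{\|\Delta\|^2:\mathcal H_L(w-\Delta)x=0\}=(Cx)^\top\Gamma^{-1}Cx;\tag{2.1}$$

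see [15, Theorems 2.3 and 3.1]. The weight matrix $\Gamma$ is the $m\times m$ banded Toeplitz matrix given by

$$\lambda^\top\Gamma\lambda=\|\lambda(z)\tilde R(z)\|^2=\frac1T\sum_k|\lambda(z_k)|^2\|\tilde R(z_k)\|^2,\qquad \lambda(z):=\sum_{t=0}^{m-1}\lambda_tz^t.\tag{2.2}$$

It satisfies

$$\Gamma\succeq(2T)^{-2L}\|\tilde R\|^2I.\tag{2.3}$$

Indeed, inversion by a geometric series gives $\|(z-\zeta)v\|\ge\max(1,|\zeta|)\|v\|/T$ when $\deg v<T$. Apply this to the linear factors of each entry of $\tilde R$, and use $\|\prod(z-\zeta_i)\|\le\prod2\max(1,|\zeta_i|)$.

**Problem 2.1** (single-output STLS). *Given $w$ and $\ell$, find $f^*_\ell:=\inf f(R)$ over the models of order $\ell$.*

The misfit is continuous and invariant under scaling of $R$, so the normalization in (1.1) does not change the infimum. Regarding a model as one of higher order removes equations and cannot increase its misfit.

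**Definition 2.2.** An algorithm has *excess* $j$ and *ratio* $\rho$ if, given $w$, $\ell$, and $\gamma\in(0,1)$, it returns with probability at least $1/2$ a model $R$ of order $\ell+j$ such that
$$f(R)\le\rho f_\ell^*+\gamma\|w\|^2.$$

**Theorem 2.3** (upper bounds). *Let $h,j\ge0$ be integers and $\rho_h:=q(\ell+h+1)/(h+1)$. Assume that $T$ exceeds the order of the returned model by at least two. There are algorithms with*

1. *excess $h+j$ and ratio $K_1\rho_hT^{1/(j+1)}\log T$, where $K_1$ is an absolute constant;*
2. *excess $\ell+2h$ and ratio $4p^3\rho_h$.*

*They use $T\cdot\mathrm{poly}(q,\ell+h+j,\log T,\log\gamma^{-1})$ arithmetic operations, square roots, and random draws. For rational input, they can be implemented in polynomial time in the bit model.*

The *randomized exponential time hypothesis* (rETH) states that, for some $\varepsilon>0$, no bounded-error algorithm solves 3-SAT with $N$ variables in time $O(2^{\varepsilon N})$.

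**Theorem 2.4** (lower bounds). *Fix $a,\delta>0$. The following hold in the bit model, both for $p=1$ and for $p=q$.*

1. *Fix $j\ge0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm, working for all $q$ and $\ell$, has excess $j$ and ratio $O(n^aT^{1/(j+1)-\delta})$.*
2. *Fix $j\ge0$. Under rETH, there is a fixed pair $(q,\ell)$ for which no algorithm with running time $O((\text{input length})^a)$ has excess $j$ and ratio $O(T^{1/(j+1)-\delta})$.*
3. *Under rETH, there is $\varepsilon>0$ such that no polynomial-time algorithm, working for all $q$ and $\ell$, has excess at most $\varepsilon\log T/\log\log T$ and ratio $O((n\log T)^a)$.*

We analyze the misfit in the frequency domain. A *transient of order* $L$ is a real polynomial $J\in\operatorname{span}\{z,\dots,z^L\}$.

**Lemma 2.5.** *Put $e_k:=R(z_k)\hat w_k-J(z_k)$. With $0/0:=0$ and $c/0:=\infty$ for $c>0$,*

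$$f(R)=\min_J\sum_k\frac{|e_k|^2}{\|\tilde R(z_k)\|^2}.\tag{2.4}$$

*As $J$ ranges over the transients, $(e_k)$ ranges over the DFTs of all real vectors of length $T$ whose first $m$ entries are $Cx$.*

*Proof.* The cyclic residual $\sum_iR_iw((t+i)\bmod T)$ has DFT $R(z_k)\hat w_k$, and its first $m$ entries are $Cx$. The DFTs of real vectors supported on the last $L$ entries are exactly the transients. This proves the second statement.

It also shows that $\Delta$ is feasible if and only if $R(z_k)\hat\Delta_k=e_k$ for some $J$ and all $k$. The least norm solutions of these equations are conjugate symmetric, so they define a real correction. This gives (2.4). ∎

Multiplying a model and a transient of order $L$ by a nonzero real polynomial of degree at most $j$ gives a model and a transient of order $L+j$.

## 3. Properties of the relaxed problem

The matrix $\Gamma$ is linear in $xx^\top$, so it extends to a linear function $\Gamma(Z)$ of a real symmetric matrix $Z$. Let $\tilde Z$ be the block of $Z$ belonging to the noisy coefficients, and define

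$$\tau_L:=\inf\{\tau:\ CZC^\top\preceq\tau\Gamma(Z)\text{ for some }Z\succeq0\text{ with }\tilde Z\neq0\}.\tag{3.1}$$

For fixed $\tau$, this is a convex feasibility problem. The *relaxed misfit* is
$$F(Z):=\operatorname{tr}\big(\Gamma(Z)^{-1}CZC^\top\big).$$

**Theorem 3.1** (quality of the relaxation). *Let $L=\ell+h\le T-2$. Then $\tau_L\le f_\ell^*/(h+1)$. Moreover, every pair $(Z,\tau)$ feasible in (3.1) satisfies $F(Z)\le q(L+1)\tau$.*

The proof spreads the misfit of a given model over $h+1$ of its polynomial multiples. The next lemma supplies the multipliers.

**Lemma 3.2.** *Let $T>h+1$, $f_0,\dots,f_{T-1}\ge0$, and $\tau>\sum_kf_k/(h+1)$. There is a nonzero complex polynomial vector $s(z)$ of degree at most $h$ such that*

$$\sum_{k:\,s(z_k)\ne0}f_k\frac{s(z_k)s(z_k)^*}{\|s(z_k)\|^2}\preceq\tau I.$$

*Proof.* Let $\mathcal K=\{k:f_k\ge\tau\}$ and $h'=h+1-|\mathcal K|$. Then $h'\ge1$, $\sum_{k\notin\mathcal K}f_k/\tau<h'$, and more than $h'$ indices lie outside $\mathcal K$. For these indices, choose $\pi_k\in(0,1)$ with $\pi_k\ge f_k/\tau$ and $\sum\pi_k=h'$.

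Put $u(z)=(1,z,\dots,z^{h'-1})^\top$ and $U(y)=\sum_{k\notin\mathcal K}e^{y_k}u(z_k)u(z_k)^*$. By the Cauchy–Binet formula,

$$\log\det U(y)-\sum_k\pi_ky_k=\log\sum_{|S|=h'}c_S\exp\Big(\sum_{k\in S}y_k\Big)-\sum_k\pi_ky_k,$$

where the $c_S>0$ are squared moduli of Vandermonde determinants. This function is unchanged when a constant is added to all $y_k$. It is coercive modulo constants, because $\pi$ lies in the relative interior of the convex hull of the indicators of the sets $S$. Hence it has a minimizer, at which $e^{y_k}u(z_k)^*U^{-1}u(z_k)=\pi_k$.

Take $s(z)=U^{-1/2}u(z)\prod_{k\in\mathcal K}(z-z_k)$. Then $\sum_{k\notin\mathcal K}\pi_ks(z_k)s(z_k)^*/\|s(z_k)\|^2=I$, and $f_k\le\tau\pi_k$ gives the claim. ∎

*Proof of Theorem 3.1.* Let $R$ have order $\ell$, and let $f_k$ be the terms of (2.4) at an optimal transient. Thus $|e_k|=\sqrt{f_k}\,\|\tilde R(z_k)\|$. Take $\tau>f(R)/(h+1)$, and choose $s$ by Lemma 3.2.

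Let $x_i$ be the coefficient vector of $s_i(z)R(z)$, and set $Z=\operatorname{Re}\sum_ix_ix_i^*$. Then $Z\succeq0$ and $\tilde Z\ne0$. For real $\lambda$, the second statement of Lemma 2.5, extended by complex linearity, gives
$$\lambda^\top Cx_i=T^{-1/2}\sum_k\lambda(z_k)s_i(z_k)e_k.$$
By Lemma 3.2, the matrix with columns $\sqrt{f_k}\,s(z_k)/\|s(z_k)\|$ has spectral norm at most $\sqrt\tau$. Therefore

$$\lambda^\top CZC^\top\lambda=\frac1T\Big\|\sum_k\lambda(z_k)e_ks(z_k)\Big\|^2\le\frac\tau T\sum_k|\lambda(z_k)|^2\|s(z_k)\|^2\|\tilde R(z_k)\|^2=\tau\lambda^\top\Gamma(Z)\lambda.$$

This proves the first assertion. For the second, $\Gamma(Z)^{-1/2}CZC^\top\Gamma(Z)^{-1/2}$ has rank at most $q(L+1)$ and eigenvalues at most $\tau$. ∎

In particular, $(h+1)\tau_{\ell+h}$ is a computable lower bound on the global minimum.

## 4. Stochastic rounding

Fix $Z\succeq0$ of order $L$ with $\tilde Z\succ0$. Let $R'$ be a random model with coefficient vector $x'\sim\mathrm N(0,Z)$, and put $b_k=\mathbf E\|\tilde R'(z_k)\|^2>0$.

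By (2.2), $\Gamma(Z)$ is the leading $m\times m$ block of the circulant $\Gamma_c$ with eigenvalues $b_k$. The vector

$$r'=\Gamma_c\begin{bmatrix}\Gamma(Z)^{-1}Cx'\\0\end{bmatrix}$$

extends $Cx'$ and satisfies $r'^\top\Gamma_c^{-1}r'=(Cx')^\top\Gamma(Z)^{-1}Cx'$. By Lemma 2.5, it defines a transient $J'$ and errors $e'_k$ that are linear in $x'$. Taking expectations gives

$$\sum_kF_k=F(Z),\qquad\text{where }F_k:=\mathbf E|e_k'|^2/b_k.\tag{4.1}$$

**Theorem 4.1** (rounding with $j$ extra states). *Let $L+j\le T-2$, and let $R''$ be an independent copy of $R'$. There are explicit real polynomials $g_1,g_2$ of degree at most $j$, depending only on $j$ and $T$, such that with probability at least $1/2$,*

$$f(g_1R'+g_2R'')\le K_1T^{1/(j+1)}\log T\cdot F(Z).$$

We first construct the two polynomials and then bound the probability of a small denominator in (2.4).

Set $\Lambda=\lceil T^{1/(j+1)}\rceil$. Let $\Phi_{\rm e}$ and $\Phi_{\rm o}$ be the even and odd parts of $\Phi(\omega)=\prod_{s=1}^j(\Lambda^{2s-j-1}+\omega)$, and define

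$$g_1(z)=(z+1)^j\Phi_{\rm e}(\omega),\qquad g_2(z)=\mathrm i(z+1)^j\Phi_{\rm o}(\omega).\tag{4.2}$$

Since $\mathrm i\omega=(z-1)/(z+1)$, these are real polynomials of degree at most $j$. At each $z_k$, including $z_k=-1$, the pair $(g_1,g_2)$ is a nonzero multiple of $(\cos\vartheta_k,\mathrm i\sin\vartheta_k)$ for some real $\vartheta_k$.

**Lemma 4.2.** *We have $|\sin2\vartheta_k|\ge1/\Lambda$ for all but at most $4\Lambda$ indices $k$.*

*Proof.* For $j=0$, there are only $T=\Lambda$ indices. Let $j\ge1$ and $\Lambda^{-j}\le|\omega|\le\Lambda^j$. By symmetry, assume $\omega>0$.

Every factor of $P=\Phi(-\omega)/\Phi(\omega)$ has modulus at most one. Some $\Lambda^{2s-j-1}$ is within a factor $\Lambda$ of $\omega$, so $|P|\le(\Lambda-1)/(\Lambda+1)$. Hence

$$|\sin2\vartheta|=\frac{1-P^2}{1+P^2}\ge\frac{2\Lambda}{\Lambda^2+1}\ge\frac1\Lambda.$$

The remaining points lie on two arcs of length at most $4\Lambda^{-j}$. Their number is at most $2+4T\Lambda^{-j}/\pi\le4\Lambda$. ∎

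**Lemma 4.3.** *Let $\zeta=\cos\vartheta\,\zeta'+\mathrm i\sin\vartheta\,\zeta''$, where $\zeta',\zeta''$ are independent real standard Gaussian vectors. Let $B$ be a complex matrix with $\|B\|_{\rm F}=1$, and put $Y=\|B\zeta\|^2$. For every $s>0$ and every complex linear form $e$ in $\zeta$,*

$$\Pr(Y\le s)\le3\min\Big(\sqrt s,\frac{s}{|\sin2\vartheta|}\Big),\qquad \mathbf E\big[|e|^2\mathbf 1_{Y\le s}\big]\le\mathbf E|e|^2\,\Pr(Y\le s).$$

*Proof.* Write $B^*B=S+\mathrm iA$ with $S,A$ real. Then $Y$ is the quadratic form in $(\zeta',\zeta'')$ with matrix

$$\begin{bmatrix}\cos^2\vartheta\,S&-\cos\vartheta\sin\vartheta\,A\\ \cos\vartheta\sin\vartheta\,A&\sin^2\vartheta\,S\end{bmatrix}.$$

Its eigenvalues $\mu_i\ge0$ sum to one. Since $\|S\|_{\rm F}^2+\|A\|_{\rm F}^2\le1$, we have $\sum\mu_i^2\le\cos^4\vartheta+\sin^4\vartheta$. Thus $\sum_{i<i'}\mu_i\mu_{i'}\ge\frac14\sin^22\vartheta$, and

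$$\Pr(Y\le s)\le3\,\mathbf E\exp(-Y/s)=3\prod_i(1+2\mu_i/s)^{-1/2}\le3\Big(\frac2s+\frac{\sin^22\vartheta}{s^2}\Big)^{-1/2}.$$

For the second inequality we use the Khatri–Šidák inequality [12]. For a centered Gaussian measure, a symmetric convex set $\mathcal C$, and a real linear form $l$, it states that
$$\Pr(\mathcal C\cap\{|l|\le c\})\ge\Pr(\mathcal C)\Pr(|l|\le c).$$
Passing to $\{|l|>c\}$ and integrating gives $\mathbf E[l^2\mathbf 1_{\mathcal C}]\le\mathbf El^2\,\Pr(\mathcal C)$. Apply this to the real and imaginary parts of $e$, with $\mathcal C=\{Y\le s\}$. ∎

*Proof of Theorem 4.1.* Use the transient $g_1J'+g_2J''$ in (2.4). After a common factor is canceled, the $k$th term is $|e|^2/Y_k$ as in Lemma 4.3, with $\mathbf E|e|^2=F_k$.

Put $\varepsilon_k=(96\Lambda)^{-2}$ at the exceptional indices of Lemma 4.2, and $\varepsilon_k=(24\Lambda T)^{-1}$ at the others. The probability that $Y_k<\varepsilon_k$ for some $k$ is at most $1/8+1/8$.

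For $Y\ge\varepsilon$, we have $1/Y\le1+\int_\varepsilon^1\mathbf 1_{Y\le s}\,s^{-2}ds$. Lemma 4.3 therefore gives

$$\mathbf E\Big[\frac{|e|^2}{Y_k}\mathbf 1_{Y_k\ge\varepsilon_k}\Big]\le F_k\Big(1+\int_{\varepsilon_k}^1\frac{\Pr(Y_k\le s)}{s^2}\,ds\Big)\le F_k\big(1+\max\{576\Lambda,\,3\Lambda\log(24\Lambda T)\}\big).$$

Sum over $k$ using (4.1), and apply Markov's inequality with failure probability $1/4$. ∎

If the order may be doubled, the dependence on $T$ disappears.

**Proposition 4.4.** *Let $2L<T$, and let $g$ be uniform on $[-1,1]^p$. With probability at least $1/2$, the model*
$$R(z)=z^Lg^\top\mathbf E\big[\tilde R'(1/z)^\top R'(z)\big]$$
*of order $2L$ satisfies $f(R)\le4p^3F(Z)$.*

*Proof.* Use the transient $z^Lg^\top\mathbf E[\tilde R'(1/z)^\top J'(z)]$. The matrix $P=\mathbf E[\tilde R'(z_k)^*\tilde R'(z_k)]/b_k$ is positive definite and has trace one. By the Cauchy–Schwarz inequality, the $k$th term of (2.4) is at most $F_k\,g^\top Pg/g^\top P^2g$.

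Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $P$, and let $v$ be a unit eigenvector for $\mu_1\ge1/p$. Since $\|g\|^2\le p$,

$$\frac{g^\top Pg}{g^\top P^2g}\le\sum_i\frac1{\mu_i}\min\Big(1,\frac{p\mu_i^2}{\mu_1^2|v^*g|^2}\Big).$$

Some coordinate of $v$ has modulus at least $p^{-1/2}$, so $\Pr(|v^*g|\le s)\le\sqrt p\,s$. It follows that $\mathbf E\min(1,c^2/|v^*g|^2)\le2\sqrt p\,c$. Each summand thus has expectation at most $2p/\mu_1\le2p^2$. Now use (4.1) and Markov's inequality. ∎

## 5. The algorithm and its cost

**Algorithm 1.** Global approximation with excess $h+j$.

1. Input: $w$, $\ell$, $h$, $j$, and a tolerance $\gamma'$. Set $L=\ell+h$.
2. Find a feasible pair in (3.1) with $\tilde Z\succ0$ and $\tau\le\tau_L+\gamma'\|w\|^2$.
3. Draw the coefficients of $R'$ and $R''$ independently from $\mathrm N(0,Z)$.
4. Output $g_1R'+g_2R''$, with $g_1,g_2$ given by (4.2).

*Proof of Theorem 2.3.* By Theorem 3.1,
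$$F(Z)\le\rho_hf_\ell^*+q(L+1)\gamma'\|w\|^2.$$
Theorem 4.1 gives the first assertion, with $\gamma'=\gamma/\mathrm{poly}(q,T)$. Replacing steps 3 and 4 by Proposition 4.4 gives the second.

Only step 2 involves the data. The appendix shows that it takes $\mathrm{poly}(q,L,\log T,\log(1/\gamma'))$ iterations. As in [15], each iteration has cost linear in $T$ because $\Gamma(Z)$ is banded. The appendix also treats finite precision. ∎

## 6. Optimality of the exponent

Theorem 2.4 follows from one reduction.

**Theorem 6.1** (gap instances). *There is an absolute constant $K_2$ with the following property. Let a graph on $N$ vertices and integers $2\le\kappa\le N$, $j\ge0$, and $\Lambda\ge\Pi:=(N+j)^{K_2}$ be given. Set*

$$T=\Lambda^{j+1},\qquad q=2\kappa+3,\qquad r=\kappa(\kappa+3)/2,\qquad\ell=4r(j+1).$$

*In time $T^{O(1)}$, one can compute a rational record $w$ such that, for every choice of noisy channels that includes the last,*

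- *$f_\ell^*\le\Pi$ if the graph has a clique of size $\kappa$;*
- *$f_{\ell+j}^*\ge\Lambda/\Pi$ otherwise.*

We express the clique problem as the avoidance of sign changes, repeat it at $j+1$ frequency scales, and show that $j$ extra states must miss one scale. In this section, $\lesssim$ and $\gtrsim$ hide factors $(N+j)^{O(1)}$ that do not depend on $\Lambda$. The constant $K_2$ is chosen large enough to dominate all of them.

### 6.1. Cliques and sign changes

Give vertex $u\in\{1,\dots,N\}$ the label $\sigma_u=u+2Nu^2\le H:=3N^3$. A sum $\sigma_u+\sigma_v$ determines $u+v$ and $u^2+v^2$, and hence the unordered pair $u,v$. This is the usual encoding by a Sidon set. Let $S_1$ be the set of labels and $S_2$ the set of sums over edges. Put
$$I(S)=\{\xi\in[-9H,9H]:\operatorname{dist}(\xi,S)\ge1/8\}.$$

A *test* $(\alpha,\beta,I)$ consists of two linear forms in $y=(y_0,\dots,y_\kappa)$ and a subset of $\mathbb R$. We use the tests

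$$(2Hy_0,\ y_c,\ [-1,1]),\qquad(y_c,\ y_0,\ I(S_1)),\qquad(y_c+y_{c'},\ y_0,\ I(S_2)),$$

where $1\le c\le\kappa$ and, in the third family, $c<c'\le\kappa$. Number them $(\alpha_\nu,\beta_\nu,I_\nu)$, $\nu=1,\dots,r$.

**Lemma 6.2.** *If there is a $\kappa$-clique, some integer vector $y$ with $\|y\|_\infty\le H$ satisfies $|\alpha_\nu-\xi\beta_\nu|\ge1/8$ for all $\nu$ and all $\xi\in I_\nu$.*

*If there is none, then for every real $y$ with $\|y\|_\infty=1$, some $I_\nu$ contains an interval of length at least $1/4$ at whose endpoints $\alpha_\nu-\xi\beta_\nu$ has opposite signs and modulus at least $1/(32H)$.*

*Proof.* For the first statement, take $y_0=1$ and let $y_1,\dots,y_\kappa$ be the labels of the clique.

For the second, suppose first that $|y_c|\ge4H|y_0|$ for some $c\ge1$. We may take $|y_c|=1$, and the corresponding test of the first family works on $[-1,1]$.

Otherwise $|y_0|\ge1/(4H)$, and all ratios $\alpha/\beta$ in the other two families have modulus below $8H$. Suppose that each is at distance less than $1/4$ from its set $S_1$ or $S_2$. Round the numbers $y_c/y_0$ to labels. Each pairwise sum of these labels is within $3/4$ of $S_2$, and so belongs to $S_2$. This produces a clique, a contradiction.

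Hence some ratio $\xi_0$ is at distance at least $1/4$ from its set. The interval $[\xi_0-1/8,\xi_0+1/8]$ has the required properties. ∎

### 6.2. Repetition at $j+1$ scales

Let $\eta=(10^5H^4r(j+1))^{-1}$. For $s=0,\dots,j$, put $\Omega_s=\Lambda^{2s-j}$. Define, for real or complex $y$,

$$\xi_{s\nu}=\frac{\omega^2/\Omega_s^2-\nu}{\eta},\qquad\psi_y(\omega)=\sum_{s=0}^j\sum_{\nu=1}^r\frac{\alpha_\nu(y)-\xi_{s\nu}\beta_\nu(y)}{1+\xi_{s\nu}^2}.$$

The *band* $(s,\nu)$ is the set of $\omega>0$ with $|\xi_{s\nu}|\le9H$. We use $\xi=\xi_{s\nu}$ as a coordinate on it. Its *active part* is given by $\xi\in I_\nu$. On the band, $1/2\le\omega/\Omega_s\le r+1$.

**Lemma 6.3.** *The bands are disjoint, and on each of them $|\psi_y|$ and $|d\psi_y/d\xi|$ are $\lesssim\|y\|_\infty$.*

*If there is a $\kappa$-clique, the vector $y$ of Lemma 6.2 satisfies $|\psi_y|\ge10^{-3}H^{-2}$ on all active parts.*

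*If there is none, then for every real $y\ne0$ and every $s$, the function $\psi_y$ has a zero in an interval of $\xi$-length at least $1/4$ contained in the active part of some band $(s,\nu)$.*

*Proof.* On the band $(s,\nu)$, every other coordinate $\xi'=\xi_{s'\nu'}$ satisfies $|\xi'|\ge1/(2\eta)$, since $\Lambda^4\ge2r+1$. In particular, the bands are disjoint.

Each term of $\psi_y$ has modulus at most $3H\|y\|_\infty\min(1,1/|\xi'|)$. Its derivative with respect to its own coordinate is at most $5H\|y\|_\infty/(1+\xi'^2)$ in modulus. Also,
$$\frac{d\xi'}{d\xi}=\frac{\nu'+\eta\xi'}{\nu+\eta\xi}\le2(r+|\xi'|).$$
This proves the two upper bounds.

The terms other than $(s,\nu)$ contribute at most $6\cdot10^{-5}H^{-3}\|y\|_\infty$ in total, while $1+\xi^2\le82H^2$. The margins in Lemma 6.2 therefore give the stated lower bound in the first case and preserve the sign change in the second. ∎

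The next lemma is the source of the exponent $1/(j+1)$.

**Lemma 6.4.** *Let $y(z)\ne0$ be a real polynomial vector of degree at most $j$. There are an index $s$, a real vector $y^\circ$ with $\|y^\circ\|_\infty=1$, and a scalar function $\mu(z)$ such that, on all bands $(s,\nu)$,*

$$\|y(z)/\mu(z)-y^\circ\|_\infty\le4(r+1)/\Lambda,\qquad|\mu(z)|\ge2^{-T^{O(1)}}\|y\|.$$

*Proof.* Write $y(z)=(z+1)^j\sum_{i=0}^jy^{(i)}(\mathrm i\omega)^i$ with real vectors $y^{(i)}$. As a function of $\log\omega$, the quantity $\log\max_i\|y^{(i)}\|_\infty\omega^i$ is convex and piecewise linear, with at most $j$ breakpoints.

One of the $j+1$ disjoint intervals $(\Omega_s/\Lambda,\Omega_s\Lambda)$ therefore contains no breakpoint. A single index $i$ attains the maximum throughout its closure. Comparison at the two endpoints shows that, on the bands $(s,\nu)$, the norm of term $i'$ is at most $((r+1)/\Lambda)^{|i-i'|}$ times that of term $i$.

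Take $y^\circ=y^{(i)}/\|y^{(i)}\|_\infty$ and $\mu=(z+1)^j(\mathrm i\omega)^i\|y^{(i)}\|_\infty$, and sum the two geometric series. The lower bound on $|\mu|$ follows from the maximality of term $i$, because $\omega\ge1/T$ and $|z+1|\ge1/T$ on the bands. ∎

Finally, we count grid points. Put $m_s=T\Lambda^{-|2s-j|}\ge\Lambda$. For $z=e^{\mathrm i\theta}$ in the band $(s,\nu)$,
$$\frac{d\theta}{d\xi}=\frac{\eta\omega}{(1+\omega^2)(\nu+\eta\xi)}.$$
Hence the spacing of the points $z_k$ in the coordinate $\xi$ satisfies

$$1/m_s\ \lesssim\ \text{spacing}\ \lesssim\ 1/m_s.\tag{6.1}$$

### 6.3. The record

Since $\omega^2=-(z-1)^2/(z+1)^2$, the function
$$D(z)=\prod_{s,\nu}(z+1)^4(1+\xi_{s\nu}^2)$$
is a polynomial of degree at most $\ell$ with rational coefficients. Regard $y$ as a row vector. There is likewise a column $\varphi(z)$ of such polynomials with
$$y\varphi(z)=D(z)\psi_y(\omega)\quad\text{for all }y.$$
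On the bands, $|D|\ge T^{-\ell}$.

Define a real signal $v(t)\in\mathbb R^{\kappa+1}$ by its DFT. If $0<k<T/2$ and $z_k$ lies in the active part of a band $(s,\nu)$, put

$$\hat v_k=(-1)^km_s^{-1/2}D(z_k)\,\mathbf e_{c(k)},\qquad c(k)=\lfloor k/2\rfloor\bmod(\kappa+1),$$

and $\hat v_{T-k}=\overline{\hat v_k}$. All other coefficients are zero. Here $\mathbf e_0,\dots,\mathbf e_\kappa$ are the unit vectors.

Divide the channels into groups of sizes $\kappa+1$, $\kappa+1$, and $1$. Let $L=\ell+j$ and $M=2^{T^{K_3}}$, where $K_3$ is a sufficiently large absolute integer. A quantity is *negligible* if it is at most $2^{T^{O(1)}}/M$, with an exponent independent of $K_3$. The record $w$ is the sum of two parts.

The first part is $(Mv;0;0)$, rounded to multiples of $1/T$. The rounding error has norm at most one.

The second part consists of $\kappa+2$ pulses, described by the polynomial columns

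$$\chi^{(c)}=M^2(z^\ell\mathbf e_c;\,-\mathbf e_c;\,0)\quad(0\le c\le\kappa),\qquad\chi^{(\kappa+1)}=(M^2\varphi;\,0;\,-M).$$

The coefficient of $z^i$ in $\chi^{(c)}$ is placed at time $3L(c+1)-i$. For a model $R$ of order at most $L$, the residual of this pulse consists of the coefficients of $R\chi^{(c)}$. These residuals occupy disjoint time windows in $[0,3L(\kappa+2)]\subset[0,T-L-1]$.

The record is rational and can be computed in time $T^{O(1)}$.

### 6.4. Proofs of the lower bounds

*Proof of Theorem 6.1.* Suppose first that there is a clique, and take $y$ from Lemma 6.2. The model

$$R=\begin{bmatrix}y/M&z^\ell y/M&y\varphi\end{bmatrix}$$

has order $\ell$ and annihilates all pulses. Correct the last channel by $\hat\Delta_k=y\hat v_k/(y\varphi(z_k))$ at the excited frequencies, and by zero at the others. This removes the residual of $(Mv;0;0)$.

By Lemma 6.3, $|\hat\Delta_k|^2\lesssim1/m_s$. By (6.1), each band contains $\lesssim m_s$ grid points. Hence $\|\Delta\|^2\lesssim1$.

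The residual of the rounding error is negligible. The polynomial $y\varphi$ is nonzero and has rational coefficients of bit length $T^{O(1)}$. By (2.3), a negligible further correction of the last channel removes this residual. Thus $f_\ell^*\lesssim1$.

Now suppose that there is no clique. Let $R=[B\ \ B'\ \ A]\ne0$ have degree at most $L$. We allow corrections on all channels, which can only lower the misfit, and we may assume that the misfit is at most $\Lambda$. Absorb the rounding error into the correction $\Delta$, so that $\|\Delta\|\le\sqrt\Lambda+1$. It suffices to prove $\|\Delta\|^2\gtrsim\Lambda$.

*Step 1: the pulses determine the form of the model.* Normalize so that $\|R\|+M\|B\|=1$. The residual of $(Mv;0;0)-\Delta$ has norm at most $2^{T^{O(1)}}$, and it cancels the residuals of the pulses. Therefore $M(z^\ell B-B')$ and $MB\varphi-A$ are negligible.

Since $\deg B'\le\ell+j$, the coefficients of $MB$ above degree $j$ are negligible. Let $y(z)$ be the truncation of $MB$ to degree $j$. Then

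$$B,\qquad B',\qquad MB-y,\qquad A-y\varphi\qquad\text{are negligible}.\tag{6.2}$$

The normalization now gives $\|y\|\ge2^{-T^{O(1)}}$. Choose $s$, $y^\circ$, and $\mu$ by Lemma 6.4. For large $K_3$, every negligible term below is at most $|\mu D|/T^2$ on the bands of scale $s$.

*Step 2: the model has a resonance.* By Lemma 6.3, $\psi_{y^\circ}$ has a zero in an active interval of scale $s$ and length at least $1/4$. Fix $c$ with $|y^\circ_c|=1$. Call $(k,k+1)$ a *pair* if $k$ is even and $c(k)=c$. One pair begins in every $2(\kappa+1)$ consecutive indices.

By (6.1) and $m_s\ge\Lambda$, the active interval has a subinterval of $\xi$-length $\lesssim1/\Lambda$ that contains the zero and at least $9L(\kappa+2)m_s/\Lambda$ pairs. On this subinterval, Lemmas 6.3 and 6.4 and (6.2) give

$$\|R(z_k)\|\lesssim\frac{|\mu(z_k)D(z_k)|}{\Lambda},\qquad|y_c(z_k)|\ge\frac{|\mu(z_k)|}2.\tag{6.3}$$

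*Step 3: initial conditions cannot cancel the resonance.* The cyclic residual of $(Mv;0;0)-\Delta$ vanishes for $3L(\kappa+2)<t<T-L$. Its DFT therefore has the form $J(z_k)$, where $J$ is a Laurent polynomial with exponents in $[-3L(\kappa+2),L]$. For each index $k$ belonging to one of our pairs,

$$(-1)^km_s^{-1/2}y_c(z_k)D(z_k)-J(z_k)=R(z_k)\hat\Delta_k+\text{a negligible term}.\tag{6.4}$$

The real trigonometric polynomial $Q=\operatorname{Re}(J\,\overline{y_cD})$ has degree at most $4L(\kappa+2)$. If $(-1)^kQ(z_k)>0$ at both indices of a pair, then $Q$ changes sign between them. This happens for at most $8L(\kappa+2)$ pairs.

At least $m_s/\Lambda$ pairs thus contain an index with $(-1)^kQ(z_k)\le0$. At such an index, the left side of (6.4) has modulus at least $m_s^{-1/2}|y_c(z_k)D(z_k)|$. By (6.3), $\|\hat\Delta_k\|\gtrsim m_s^{-1/2}\Lambda$. Consequently,

$$\|\Delta\|^2\gtrsim\frac{m_s}{\Lambda}\cdot\frac{\Lambda^2}{m_s}=\Lambda.\qquad∎$$

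*Proof of Theorem 2.4.* Run an algorithm with excess at most $j$ and ratio $\rho\ge1$ on the record of Theorem 6.1. Choose $\gamma$ of bit length $T^{O(1)}$ with $\gamma\|w\|^2\le1$, and evaluate the returned misfit exactly by (2.1). If

$$\Lambda>2\rho\Pi^2,\tag{6.5}$$

then comparison with $\Lambda/\Pi$ decides, with one-sided error, whether the graph has a $\kappa$-clique.

For part 1, we have $n=N^{O(1)}$ and may take $\rho=O(n^a\Lambda^{1-\delta})$ with $\delta<1$. Thus $\Lambda=N^b$ satisfies (6.5) for a large constant $b$. Then $T$ is polynomial in $N$, which places the clique problem in BPP.

For parts 2 and 3, we use a consequence of rETH [10]: for some $\varepsilon_0>0$, neither 3-coloring nor the clique problem on $N$ vertices can be solved in randomized time $O(2^{\varepsilon_0N})$.

Splitting the vertices into $\kappa$ groups reduces 3-coloring on $N'$ vertices to $\kappa$-clique on at most $\kappa3^{\lceil N'/\kappa\rceil}$ vertices; compare [3]. Hence for every $a'$ there is a $\kappa$ for which $\kappa$-clique has no $O(N^{a'})$ algorithm. For fixed $\kappa$, the pair $(q,\ell)$ is fixed, and (6.5) holds for large $N$ with $\Lambda=N^b$, where $b$ depends only on $j$ and $\delta$. An algorithm as in part 2 would solve $\kappa$-clique in time $O(N^{a'})$ with $a'$ independent of $\kappa$. Choosing $\kappa$ for this $a'$ proves part 2.

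For part 3, take $j=\lceil\sqrt N\rceil$ and $\Lambda=N^b$. For $b$ large in terms of $a$, condition (6.5) holds for all large $N$. Moreover, $\log T/\log\log T\le4bj$, so the excess is at most $j$ when $\varepsilon=1/(4b)$. The clique problem would then be solved in time $T^{O(1)}=2^{O(\sqrt N\log N)}$, contrary to rETH. ∎

## 7. Conclusions

For single-output block-Hankel STLS on arbitrary data, $j$ extra states give an approximation ratio proportional to $T^{1/(j+1)}$, up to a logarithm and the number of columns. The algorithm combines two Gaussian samples from one quasi-convex relaxation, and its arithmetic cost is nearly linear in the record length. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method for this class has a smaller exponent.

Three questions remain open. The reduction uses many inputs, so it gives no lower bound for a single input. We have not shown that the factor $n$ in the upper bound is necessary. Models with several outputs are not covered.

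## Appendix. Solution of the relaxed problem

If $\tilde w=0$, take $Z$ to be the identity on the noisy coordinates and zero elsewhere. Otherwise, scale the data so that $\|\tilde w\|=1$. Then $\tau_L\le f_L^*\le1$.

Replace the exact columns of $C$ by an orthonormal basis of their span. This does not change the set of pairs $(Cx,\tilde R)$, and a solution can be mapped back linearly. The squared spectral norm of $C$ is now at most $L+2$.

Let $n'=q(L+1)$ and $\varepsilon=\gamma'(2T)^{-2L}/(4n'(L+2))$. For $0\le\tau\le2$, consider the convex set

$$\mathcal Z_\tau=\{Z\succeq(\varepsilon/4)I:\ 1\le\operatorname{tr}\tilde Z\le2,\ CZC^\top\preceq\tau\Gamma(Z)\}.$$

*Outer radius.* On this set, $\Gamma(Z)\preceq2(L+1)I$, so $\operatorname{tr}CZC^\top\le4n'(L+1)$. Since the exact columns are orthonormal and $\operatorname{tr}\tilde Z\le2$, we obtain $\operatorname{tr}Z\le\mathrm{poly}(n')$.

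*Inner radius.* Suppose that $\tau\ge\tau_L+\gamma'/2$. Take $Z_0$ feasible in (3.1) at level $\tau_L+\gamma'/4$, with $\operatorname{tr}\tilde Z_0=1$. By (2.3) and linearity,
$$\tau\Gamma(Z_0)-CZ_0C^\top\succeq(\gamma'/4)(2T)^{-2L}I.$$
Hence $Z_0+Y\in\mathcal Z_\tau$ whenever $(\varepsilon/4)I\preceq Y\preceq\varepsilon I$. In particular, $\mathcal Z_\tau$ contains a ball of radius $\varepsilon/4$.

*Separation.* After checking the other constraints, factor $Z=UU^\top$ and form $G=U^\top C^\top\Gamma(Z)^{-1}CU$. A banded Cholesky factorization does this in $O(Tn'^2)$ operations. The last constraint is equivalent to $G\preceq\tau I$. If $v^\top Gv>\tau\|v\|^2$, then $\lambda=\Gamma(Z)^{-1}CUv$ satisfies
$$\lambda^\top CZC^\top\lambda=\|Gv\|^2>\tau v^\top Gv=\tau\lambda^\top\Gamma(Z)\lambda.$$
With $\lambda$ fixed, this is a violated linear inequality in $Z$.

The ellipsoid method [7] finds a point of a convex set that contains a ball of radius $r_0$ and lies in a known ball of radius $r_1$. The number of separation calls is polynomial in the dimension and $\log(r_1/r_0)$. Bisection on $\tau$ therefore completes step 2 of Algorithm 1 at the stated cost.

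*Finite precision.* For rational data, use rational scaling and select a basis from the exact columns. The two radii then have polynomial bit length, and the rational ellipsoid method [7] applies.

Except on an event of arbitrarily small constant probability, both rounding procedures produce a model with $\|R\|\le2^{\mathrm{poly}}$ and $\|\tilde R\|\ge2^{-\mathrm{poly}}$, where the polynomials are in the input length. By (2.1) and (2.3), the misfit is $2^{\mathrm{poly}}$-Lipschitz near such a model. Polynomially many bits in the random draws thus suffice within the tolerance. Taking the best of a constant number of runs restores success probability $1/2$.
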